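# Direct estimation of differential causal networks from single-gene interventions

Claude

*Autonomous unpublished manuscript*

## Summary

A change in a gene regulatory network may involve few genes even when the network is dense and subject to hidden confounding. This paper determines how much experimentation is needed to estimate such a change. The two conditions are modelled by linear Gaussian structural equations on $p$ genes. The models share an unknown causal order and a well-conditioned error covariance, and obey a spectral stability bound under knockouts; neither need be sparse or faithful. If the changed edges involve at most $s$ genes, a sequential design attains squared Frobenius error of order $s\lambda^2$ by perturbing $O(s)$ genes, one at a time, in $O\{\log(1/\lambda)\}$ rounds, with $O\{s(s+\log p)/\lambda^2\}$ observations in total. For small $\lambda$ and $3\le s\le p/2$, the number of genes is of optimal order, as is the number of observations among designs with bounded single-gene interventions. The number of rounds is also of optimal order, unless $\lambda$ is exponentially small in $s$ or the number of perturbed genes is nearly proportional to $p$.

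*Some key words:* Differential network; Directed acyclic graph; Hidden confounding; Minimax rate; Sequential design.

## 1. Introduction

Comparisons of genetic networks aim to find the regulatory relationships that differ between two conditions. Zhao et al. (2014) showed that a sparse difference of precision matrices can be estimated even when the matrices themselves are not sparse. Precision matrices describe association, however, and do not say which gene regulates which. Those authors therefore raised the problem of directly estimating a difference of directed networks from interventional data.

With interventions there are costs besides sample size. Each perturbed gene needs its own reagent, and each round of experiments must wait for the previous one. Under hidden confounding, learning even one network can require perturbing every gene. The question is whether the difference can be learned at a cost governed by the size of the change.

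Let the expression levels of $p\ge2$ genes in the two conditions satisfy

$$
X=\mu_X+B_XX+\varepsilon,\qquad Y=\mu_Y+B_YY+\varepsilon,\qquad \varepsilon\sim N(0,\Psi). \tag{1}
$$

The $(j,k)$th entry of $B_X$ or $B_Y$ is the direct effect of gene $k$ on gene $j$, and both graphs are acyclic. Off-diagonal entries of $\Psi$ represent hidden confounding. All parameters are unknown, and the differential network is $\Delta=B_Y-B_X$.

A *unit* is one measurement of all $p$ genes in one condition, with its own independent error vector. It is either observational or has one gene $j$ *perturbed*, meaning that the $j$th equation is replaced by the assignment of a chosen value in $[-1,1]$. After an initial observational sample, units are collected in *rounds*, each designed using the earlier data.

It is not enough to perturb the genes whose covariances change. Let $Z_1,Z_2,Z_3$ be independent standard normal variables, let $\varepsilon=(Z_1,Z_2,Z_3-bZ_2)^{\mathrm T}$, and let both networks have an edge $2\to3$ of weight $b$. In the second condition add edges $1\to2$ and $1\to3$ of weights $d$ and $-bd$. The regulation of gene 3 has changed, yet that gene equals $Z_3$ in both conditions. It becomes visible only when gene 2 is perturbed, and it may in turn conceal others.

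The main observation of this paper is that such concealment is limited. Under the conditions of § 4, a group of changed genes can be hidden only by other changed genes that have not yet been perturbed and whose changes have at least comparable total size. This leads to a design in which the undiscovered part of $\Delta$ shrinks geometrically. It also identifies the minimax squared Frobenius error from $N$ units, when the changes involve at most $s$ genes and $3\le s\le p/2$, as being of order

$$
\min\{s,\ s^2(s+\log p)/N\}.
$$

## 2. Previous approaches

There are two main lines of related work. The first estimates differences from observational data. For undirected networks, Zhao et al. (2014) were followed by Yuan et al. (2017) and Liu et al. (2017), among others. For directed networks with a shared order, Wang et al. (2018) estimated the skeleton of the difference and some of its orientations. Ghoshal et al. (2019) added the assumption of unchanged error variances and obtained finite-sample guarantees under incoherence, in terms of the sparsity of certain differences of precision matrices. These two methods assume independent errors and forms of faithfulness, which restrict cancellations between effects; see also Varıcı et al. (2021) and Bystrova & Devijver (2026). In model (1), observational data do not identify $\Delta$, as the example above shows.

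The second line uses experiments or instruments. Hyttinen et al. (2012) characterized the experiments that identify a whole linear network with hidden variables, and Hütter & Rigollet (2020) derived estimation rates for sparse networks with independent errors. Ren & Zhang (2018) estimated directed differences using an instrument for every gene. All three require exogenous variation in essentially every gene. Acharya et al. (2018) tested equality of two discrete causal models with $O(\log p)$ multi-variable interventions, given a known graph with bounded in-degree and bounded confounded components. Zhang et al. (2021) found a shift intervention that produces a desired mean without learning the whole graph, in a setting without sampling noise or hidden confounding.

None of these results estimates the difference of two unknown, dense and confounded networks while perturbing a number of genes independent of $p$.

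## 3. Direct estimation of the difference of two causal networks

### 3·1. *Deleting edges by a linear transformation*

Write $|a|_2$ for the Euclidean norm of a vector. For a matrix $M$, let $\|M\|_2$ and $\|M\|_{\mathrm F}$ be the spectral and Frobenius norms, $|M|_\infty$ the largest absolute entry, and $|M|_{2,\infty}$ the largest Euclidean norm of a row. Submatrices are indexed by sets, and $M_{SS}^{-1}$ means $(M_{SS})^{-1}$. The subscripts $X$ and $Y$ are omitted from statements that apply to both conditions.

The matrix of total effects is $\Pi=(I-B)^{-1}$, and the observational covariance is $\Sigma=\Pi\Psi\Pi^{\mathrm T}$. Since $\Pi_{jj}=1$, setting gene $j$ to $x$ replaces $X$ by

$$
X+\Pi_{\cdot j}(x-X_j). \tag{2}
$$

Perturbing a gene therefore measures one column of $\Pi$. The identity $\Pi_X\Delta\Pi_Y=\Pi_Y-\Pi_X$ is the directed counterpart of the estimating equation of Zhao et al. (2014), but here only a few columns of each matrix will be available.

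Let $S$ be the set of perturbed genes and $U$ its complement. With $S$ listed first, define

$$
R=\Pi_{US}\Pi_{SS}^{-1},\qquad
L=\begin{pmatrix}\Pi_{SS}^{-1}&0\\-R&I\end{pmatrix}. \tag{3}
$$

The matrix $L$ uses only measured columns. As shown in the Appendix, $LX$ follows, up to its mean, the network obtained by deleting every edge that leaves $S$. Subtracting known effects in this way is related to the auxiliary variables of Chen et al. (2016). The two conditions are compared through

$$
D=L_X-L_Y,\qquad G=L_Y\Sigma_YL_Y^{\mathrm T}-L_X\Sigma_XL_X^{\mathrm T}. \tag{4}
$$

If $S$ contains both ends of every changed edge, then $D=\Delta$ and $G=0$. Otherwise the rows indexed by $U$ indicate which genes to perturb next.

### 3·2. *Constrained optimization within a round*

A round has as inputs a set $S$, a positive integer $s$, a precision $\eta\in(0,1]$ and a replicate number $n$. In each condition, collect $sn$ new observational units and let $\hat\Sigma$ be their unbiased sample covariance. For each $j\in S$, collect $n$ new units with gene $j$ set to $1$ and $n$ with it set to $-1$. Let $\hat\Pi_{\cdot j}$ be half the difference of the two sample means.

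With $K$ as in Condition 2 below, compute

$$
\hat R\in\arg\min |M\hat\Pi_{SS}-\hat\Pi_{US}|_{2,\infty}
\quad\text{subject to}\quad \|M\|_2\le K^2. \tag{5}
$$

Substituting $\hat\Pi_{SS}$, $\hat R$ and $\hat\Sigma$ into (3) and (4) gives $\hat L$, $\hat D$ and $\hat G$. When $S$ is empty, $\hat L=I$.

The block $\hat G_{UU}$ is too large for its row norms to be used without denoising. Define

$$
\mathcal N(\eta)=\{E+E^{\mathrm T}+E':\ |E|_{2,\infty}\le\eta,\ |E'|_\infty\le\eta s^{-1/2}\},
$$

where the splitting into rows and columns resembles that of Mohan et al. (2012), and compute

$$
\tilde G=\arg\min\|M\|_{\mathrm F}\quad\text{subject to}\quad \hat G_{UU}-M\in\mathcal N(\eta). \tag{6}
$$

Gene $j\in U$ is *selected* if

$$
|\tilde G_{jU}|_2^2+|\hat G_{jS}|_2^2+|\hat D_{jS}|_2^2>5\eta^2. \tag{7}
$$

Both (5) and (6) are convex programs of size polynomial in $p$.

### 3·3. *Implementation*

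The full procedure takes $s$, a target precision $\lambda\in(0,1]$ and a number $r_1\ge0$ of extra rounds. It uses constants $\gamma\in(0,1)$, $C_3$ and $C_4$, which depend only on $K$ and are specified in the Appendix. Let $r_0$ be the largest integer with $\lambda^2\le\gamma^{r_0}$, and put $r=r_0+r_1$. For $t=0,\ldots,r$ define

$$
\eta_t^2=\lambda^2\gamma^{-\max(r_0-t,\,0)},\qquad
x_t=s+2\log p+r-t,\qquad n_t=\lceil C_4x_t/\eta_t^2\rceil .
$$

Start with $S_0=\emptyset$, so that stage 0 is observational. At stage $t$, apply § 3·2 with $S=S_t$, $\eta=\eta_t$ and $n=n_t$. If $t<r$, add the selected genes to $S_t$ to form $S_{t+1}$. At stage $r$, return the matrix $\hat\Delta$ that equals

$$
\hat D_{SS}=\hat\Pi_{X,SS}^{-1}-\hat\Pi_{Y,SS}^{-1}
$$

on $S_r\times S_r$ and zero elsewhere. If a required inverse does not exist, or if $|S_{t+1}|>C_3s$, stop and return zero. The bounds on resources given below thus hold whatever the data.

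## 4. Theoretical properties

The following conditions are used.

*Condition* 1. There is an unknown ordering of the genes in which both $B_X$ and $B_Y$ are strictly lower triangular.

*Condition* 2. For a known $K\ge1$, the eigenvalues of $\Psi$ lie in $[K^{-1},K]$. In both conditions, $\|B\|_2\le K$ and $\|(I-B_{UU})^{-1}\|_2\le K$ for every set of genes $U$.

Condition 1 is also assumed by Wang et al. (2018) and Ghoshal et al. (2019). Condition 2 says that the network does not amplify inputs without bound, even after genes are knocked out. Its requirements on $B$ hold if $\|B\|_2\le1-K^{-1}$. More generally, they hold if $\|B\|_2\le K$ and the symmetric part of $I-B$ has eigenvalues at least $K^{-1}$. The graphs may be complete, and a hub may have any number of edges provided that its squared weights have bounded sum.

Throughout, $C$ and $c$ denote positive constants that depend only on $K$. The first result concerns recovery of the changed edges, with their directions and signs.

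**THEOREM 1.** *Suppose that model (1) satisfies Conditions 1 and 2, that the changed edges involve at most $s$ genes, and that each nonzero entry of $\Delta$ has absolute value at least $\theta\in(0,1]$. Run the procedure with $\lambda=c\theta$ and $r_1=\lceil C\log(2s)\rceil$, for suitable $c$ and $C$. Up to factors depending only on $K$, it uses at most*

$$
s\ \text{genes},\qquad \log(2s/\theta)\ \text{rounds},\qquad s(s+\log p)\log(2s)/\theta^2\ \text{units}.
$$

*With probability at least $1-p^{-2}$, the matrix obtained by thresholding $\hat\Delta$ at $\theta/2$ has the same support and signs as $\Delta$.*

Estimation requires neither a minimum signal nor exact sparsity. Measure the change at a gene, and at a set of genes, by

$$
w_j=|\Delta_{j\cdot}|_2^2+|\Delta_{\cdot j}|_2^2,\qquad w(W)=\sum_{j\in W}w_j .
$$

**THEOREM 2.** *Suppose that model (1) satisfies Conditions 1 and 2, that $0<\lambda\le1$, and that*

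$$
\sum_{j=1}^p\min(1,w_j/\lambda^2)\le s. \tag{8}
$$

*With $r_1=0$, the procedure perturbs at most $Cs$ genes in at most $C\log(1/\lambda)$ rounds, and uses at most $Cs(s+\log p)/\lambda^2$ units. With probability at least $1-p^{-2}$,*

$$
\|\hat\Delta-\Delta\|_{\mathrm F}^2\le Cs\lambda^2 .
$$

Inequality (8) holds for every $\lambda$ if the changed edges involve at most $s$ genes, in which case there may be of order $s^2$ such edges. It also allows small changes throughout the network, provided that their total squared size is of order $s\lambda^2$. Numerous small changes were a second difficulty noted by Zhao et al. (2014).

Both theorems rest on the following deterministic result.

**THEOREM 3.** *Suppose that model (1) satisfies Conditions 1 and 2. There is a constant $C_1\ge1$, depending only on $K$, such that for every set $S$ with complement $U$,*

$$
\|G_{UU}\|_{\mathrm F}^2+\|G_{US}\|_{\mathrm F}^2+\|D_{US}\|_{\mathrm F}^2+\|D_{SS}-\Delta_{SS}\|_{\mathrm F}^2\le C_1w(U), \tag{9}
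$$

*and for every $W\subseteq U$,*

$$
w(W)\le C_1\bigl\{\|G_{WW}\|_{\mathrm F}^2+\|G_{WS}\|_{\mathrm F}^2+\|D_{WS}\|_{\mathrm F}^2+w(U\setminus W)\bigr\}. \tag{10}
$$

Inequality (9) limits the number of false leads. Inequality (10) takes the place of faithfulness. If the genes in $W$ show no discrepancy, it gives $w(W)\le C_1w(U)/(1+C_1)$. Thus a fixed fraction of the remaining change always belongs to genes that are visible.

## 5. Optimality

In this section a procedure may be randomized and computationally unrestricted, and its budgets must hold whatever the data. Let $\mathcal P_s$ be the class of models (1) that satisfy Conditions 1 and 2 with $K=3$ and whose changed edges involve at most $s$ genes.

**THEOREM 4.** *Let $3\le s\le p/2$. There is an absolute constant $c>0$ such that, for any procedure of one of the following types, some model in $\mathcal P_s$ gives the stated error with probability at least $1/20$.*

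(a) *If it uses at most $N$ units, each with at most one gene set to a value in $[-1,1]$, then*

$$
\|\hat\Delta-\Delta\|_{\mathrm F}^2\ge c\min\{s,\ s^2(s+\log p)/N\}.
$$

(b) *If it perturbs at most $s/10$ distinct genes, then $\|\hat\Delta-\Delta\|_{\mathrm F}^2\ge cs$.*

(c) *If it uses $r$ rounds, where $1\le r\le s-3$, and perturbs at most $p/(4r)$ distinct genes, then $\|\hat\Delta-\Delta\|_{\mathrm F}^2\ge s\,32^{-r-3}$.*

*Part (a) allows any number of rounds and of distinct genes. Parts (b) and (c) allow any number of units, and simultaneous interventions at arbitrary values.*

Theorems 2 and 4(a) give the minimax rate stated in § 1, in probability, for every fixed $K\ge3$. To attain it, take $\lambda^2$ to be a suitable multiple of $s(s+\log p)/N$, or return zero if this exceeds one.

More generally, let $\lambda$ be below a small constant, and consider any procedure with the error guarantee of Theorem 2 over $\mathcal P_s$. It needs at least the same order of units and of genes. If it uses $r$ rounds, then either $r\ge\min\{s-2,c\log(1/\lambda)\}$ or it must be allowed to perturb more than $p/(4r)$ genes.

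The lower bounds use one family of models. Let $P$ and $Q$ be strictly lower triangular in a common order, let the intercepts be zero, and put

$$
I-B_X=(I-Q)^{-1},\quad I-B_Y=(I-Q)^{-1}(I-P),\quad \varepsilon=(I-Q)^{-1}Z, \tag{11}
$$

where $Z\sim N(0,I)$. Then $\Delta=(I-Q)^{-1}P$. By Lemma A3, the data depend on $Q$ only through its columns at the perturbed genes.

Let $e_j$ be the $j$th coordinate vector. With $P=0$, the choices $Q=0$ and $Q=e_ke_j^{\mathrm T}/4$, for $k\ne j$, cannot be distinguished unless gene $j$ is perturbed. Learning an individual network in $\mathcal P_s$ therefore requires perturbing of order $p$ genes.

Three further examples show that the main assumptions cannot simply be dropped. In each, the change involves two genes, and its location has no effect on the data until one of them is perturbed. A uniformly random location then forces a search through of order $p$ genes.

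* *Different error covariances.* Let $X\sim N(0,I)$ have no edges, and let $Y$ follow the first network of (11) with $Q=e_ke_j^{\mathrm T}/4$.
* *Different orders.* Take independent pairs of genes, each with unit error variances, error correlation $-1/4$ and one edge of weight $1/2$. Reversing the edge in one pair preserves its covariance matrix.
* *No spectral bound.* In (11), take $P=\sum_{j>1}e_je_1^{\mathrm T}$ and $Q=-\sum_{j\ne1,g}e_je_g^{\mathrm T}$ for an unknown $g>1$. Then $\Delta=e_ge_1^{\mathrm T}$.

## 6. Discussion

Under Conditions 1 and 2, the number of genes that must be perturbed is governed by the size of the change. The size of the network enters only through a logarithmic term in the number of units. The results are theoretical: the constants are conservative, tuning uses $K$ and $s$, and no numerical study has been made.

The sample size for support recovery is not fully determined. The proof of Theorem 4(a) gives a lower bound of order $s\log(p/s)/\theta^2$ for $\theta\le1/16$. This is within a factor of order $\log(2s)$ of Theorem 1 when $s\le\log p$, but the gap is larger for larger $s$.

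The lower bounds use correlated errors and exact cancellations, so more favourable networks may need fewer experiments. Simultaneous interventions do not escape Theorem 4(b) or (c), but they might reduce the number of units. The size of that saving remains open, as does the treatment of changes that lie on feedback loops.

## Appendix

### *Proofs of theorems*

Write $\mathcal O(a)$ for a matrix of Frobenius norm at most $Ca$. Differences of products are bounded by telescoping and using $\|M_1M_2\|_{\mathrm F}\le\|M_1\|_2\|M_2\|_{\mathrm F}$ and its transpose.

The first lemma is a form of the perturbation bound for Cholesky factors (Sun, 1991). The trace and determinant argument is close to one used by Loh & Bühlmann (2014).

**LEMMA A1.** *Let $M_1,M_2$ be $d\times d$ lower triangular matrices with unit diagonal, and let $\Phi$ be positive definite. If these matrices and their inverses have spectral norms bounded in terms of $K$, then*

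$$
\|M_1-M_2\|_{\mathrm F}\le C\|M_1\Phi M_1^{\mathrm T}-M_2\Phi M_2^{\mathrm T}\|_{\mathrm F}.
$$

*Proof.* The matrix $J=\Phi^{-1/2}M_2^{-1}M_1\Phi^{1/2}$ has trace $d$ and determinant one. The eigenvalues $\nu_i$ of $JJ^{\mathrm T}$ are at least $c$ and satisfy $\sum_i\log\nu_i=0$. Since $\log\nu\ge1-1/\nu$,

$$
\|J-I\|_{\mathrm F}^2=\sum_i(\nu_i-1-\log\nu_i)\le\sum_i\frac{(\nu_i-1)^2}{\nu_i}\le C\|JJ^{\mathrm T}-I\|_{\mathrm F}^2 .
$$

The two differences in the statement are obtained from $J-I$ and $JJ^{\mathrm T}-I$ by multiplying on each side by bounded matrices with bounded inverses. □

*Proof of Theorem 3.* For any set $U$, put $\Pi^U=(I-B_{UU})^{-1}$ and $\Sigma^U=\Pi^U\Psi_{UU}(\Pi^U)^{\mathrm T}$. By Condition 2, the eigenvalues of $\Sigma^U$ lie in $[c,C]$. Also,

$$
\Pi_Y^U-\Pi_X^U=\Pi_X^U\Delta_{UU}\Pi_Y^U=\mathcal O(\|\Delta_{UU}\|_{\mathrm F}). \tag{A1}
$$

Let $W\subseteq U$ and $H=U\setminus W$. Eliminating $\xi_H$ from $\xi=B_{UU}\xi+\varepsilon_U$ gives

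$$
M\xi_W=\varepsilon_W+B_{WH}\Pi^H\varepsilon_H,\qquad M=I-B_{WW}-B_{WH}\Pi^HB_{HW}. \tag{A2}
$$

Hence $M^{-1}=(\Pi^U)_{WW}$. This matrix is unit lower triangular in the causal order, and both it and $M$ have spectral norm at most $C$.

Applying the same elimination to the whole network gives

$$
\Pi_{SS}^{-1}=I-B_{SS}-B_{SU}\Pi^UB_{US},\qquad R=\Pi^UB_{US}. \tag{A3}
$$

In particular, $\|R\|_2\le K^2$ and $\|L\|_2\le C$. Up to their means, $(LX)_U=\Pi^U\varepsilon_U$ and $(LX)_S=\varepsilon_S+B_{SU}\Pi^U\varepsilon_U$, which is the edge deletion described in § 3·1. Therefore

$$
(L\Sigma L^{\mathrm T})_{UU}=\Sigma^U,\qquad
(L\Sigma L^{\mathrm T})_{US}=\Sigma^U(B_{SU})^{\mathrm T}+\Pi^U\Psi_{US}.
$$

Taking differences between the conditions and using (A1),

$$
\begin{aligned}
G_{UU}&=\mathcal O(\|\Delta_{UU}\|_{\mathrm F}),\\
G_{US}&=\Sigma_X^U(\Delta_{SU})^{\mathrm T}+\mathcal O(\|\Delta_{UU}\|_{\mathrm F}),\\
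D_{US}&=\Pi_X^U\Delta_{US}+\mathcal O(\|\Delta_{UU}\|_{\mathrm F}).
\end{aligned}\tag{A4}
$$

Similarly, (A3) gives $D_{SS}=\Delta_{SS}+\mathcal O\{w(U)^{1/2}\}$. This proves (9).

For (10), put $h=w(H)^{1/2}$, and let $\Phi$ be the covariance of the right-hand side of the first equation in (A2). Its eigenvalues lie in $[K^{-1},C]$. The blocks $\Delta_{WH}$, $\Delta_{HW}$ and $\Delta_{HH}$ are all $\mathcal O(h)$, so

$$
\Phi_Y-\Phi_X=\mathcal O(h),\qquad M_X-M_Y=\Delta_{WW}+\mathcal O(h).
$$

Since $(\Sigma^U)_{WW}=M^{-1}\Phi M^{-\mathrm T}$,

$$
G_{WW}=M_Y^{-1}\Phi_XM_Y^{-\mathrm T}-M_X^{-1}\Phi_XM_X^{-\mathrm T}+\mathcal O(h).
$$

By Condition 1, Lemma A1 applies to $M_Y^{-1}$ and $M_X^{-1}$. It bounds their difference, and hence $M_X-M_Y$, by $C(\|G_{WW}\|_{\mathrm F}+h)$ in Frobenius norm. Adding the blocks that involve $H$ gives

$$
\|\Delta_{UU}\|_{\mathrm F}\le C(\|G_{WW}\|_{\mathrm F}+h). \tag{A5}
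$$

Restricting (A4) to the rows in $W$ now yields

$$
\begin{aligned}
G_{WS}&=(\Sigma_X^U)_{WW}(\Delta_{SW})^{\mathrm T}+\mathcal O(\|G_{WW}\|_{\mathrm F}+h),\\
D_{WS}&=M_X^{-1}\Delta_{WS}+\mathcal O(\|G_{WW}\|_{\mathrm F}+h).
\end{aligned}
$$

The two leading matrices have bounded inverses, so these equations bound $\Delta_{SW}$ and $\Delta_{WS}$. Inequality (10) follows from them, from (A5), and from

$$
w(W)\le\|\Delta_{SW}\|_{\mathrm F}^2+\|\Delta_{WS}\|_{\mathrm F}^2+2\|\Delta_{UU}\|_{\mathrm F}^2 .\qquad\square
$$

The constants of the procedure, other than $C_4$, can now be fixed:

$$
C_2=180C_1,\qquad \gamma^2=\frac{2C_1}{1+2C_1},\qquad
C_0=\frac{8K^2+C_2/(1-\gamma)}{\gamma(1-\gamma)},\qquad C_3=2C_1C_0 .
$$

**LEMMA A2.** *Under Conditions 1 and 2 there is a $C_4$, depending only on $K$, with the following property. Let $S$ be fixed with $|S|\le C_3s$, and let $0<\eta\le1$, $x\ge s+2\log p$ and $n\ge C_4x/\eta^2$. With probability at least $1-e^{-x}$, the inverses in § 3·2 exist, $\hat G_{UU}-G_{UU}\in\mathcal N(\eta)$, and*

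$$
|\hat G_{US}-G_{US}|_{2,\infty}\le\eta,\qquad
|\hat D_{US}-D_{US}|_{2,\infty}\le\eta,\qquad
\|\hat D_{SS}-D_{SS}\|_2\le\eta .
$$

*Proof.* Consider one condition, and put $u=(x/n)^{1/2}$. The constants $C$ below do not depend on $C_4$, once $C_4$ is large enough.

By (2), the columns of $\delta=\hat\Pi_{\cdot S}-\Pi_{\cdot S}$ are independent centred Gaussian vectors whose covariances have spectral norm at most $C/n$. Thus $a^{\mathrm T}\delta b$ is Gaussian with variance at most $C/n$ for unit vectors $a,b$. Let $M$ be fixed, with at most $C_3s$ rows and $\|M\|_2\le C$. A union bound over $1/4$-nets of the two unit spheres (Vershynin, 2018, § 4.4) gives $\|M\delta\|_2\le Cu$, except with probability $e^{-3x}$. Apply this with $M=I_{S\cdot}$, and with $M=L_{j\cdot}$ for each $j\in U$.

For large $C_4$, the first application shows that $\hat\Pi_{SS}$ is invertible and that $\|\hat\Pi_{SS}^{-1}-\Pi_{SS}^{-1}\|_2\le Cu$. The matrix $R$ is feasible in (5), and

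$$
R\hat\Pi_{SS}-\hat\Pi_{US}=-L_{U\cdot}\delta .
$$

Hence $|(\hat R-R)\hat\Pi_{SS}|_{2,\infty}\le Cu$. It follows that $\Xi=\hat L-L$ satisfies

$$
|\Xi|_{2,\infty}\le Cu,\qquad \|\Xi_{S\cdot}\|_2\le Cu,\qquad \|\Xi\|_2\le C,
$$

where the last bound uses the constraint in (5).

Next write $\hat L\hat\Sigma\hat L^{\mathrm T}-L\Sigma L^{\mathrm T}=E+E^{\mathrm T}+E'$, with

$$
E=\Xi\Sigma(L+\Xi/2)^{\mathrm T},\qquad E'=\hat L(\hat\Sigma-\Sigma)\hat L^{\mathrm T}.
$$

Then $|E|_{2,\infty}\le Cu$ and $\|E_{S\cdot}\|_2\le Cu$. Given the interventional data, each entry of $E'$ is the error of a sample covariance of $sn$ Gaussian observations with bounded variances. Bernstein's inequality bounds it by $Cus^{-1/2}$, except with probability $e^{-3x}$. For $j\in U$, each of $E_{jS}$, $E_{Sj}$ and $E'_{jS}$ then has Euclidean norm at most $Cu$.

Over both conditions there are at most $2(p^2+p+1)\le e^{2x}$ exceptional events. Since $u\le\eta C_4^{-1/2}$, subtracting the two conditions and taking $C_4$ large completes the proof. □

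*Proof of Theorem 2.* Each stage uses new data, so Lemma A2 applies conditionally on the past. Its conclusions hold at every stage that is reached, except with probability $\sum_te^{-x_t}\le p^{-2}$. Work on this event.

Consider a stage with sets $S,U$ and precision $\eta\ge\lambda$. Since $G_{UU}$ is feasible in (6),

$$
\|\tilde G\|_{\mathrm F}\le\|G_{UU}\|_{\mathrm F},\qquad \tilde G-G_{UU}\in\mathcal N(2\eta). \tag{A6}
$$

By (7) and Lemma A2, every selected gene satisfies

$$
\eta^2<|\tilde G_{jU}|_2^2+2|G_{jS}|_2^2+2|D_{jS}|_2^2 .
$$

Summing and using (9) shows that at most $2C_1w(U)/\eta^2$ genes are selected.

Let $W$ consist of the genes in $U$ that are not selected and have $w_j>C_2\eta^2$. By (8), $|W|\le s$. Hence (A6) gives

$$
\|\tilde G_{WW}-G_{WW}\|_{\mathrm F}\le4\eta|W|^{1/2}+2\eta s^{-1/2}|W|\le6\eta|W|^{1/2}.
$$

Since (7) fails on $W$,

$$
\|G_{WW}\|_{\mathrm F}^2+\|G_{WS}\|_{\mathrm F}^2+\|D_{WS}\|_{\mathrm F}^2
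\le\{(\sqrt5+6)^2+2(\sqrt5+1)^2\}\eta^2|W|\le90\eta^2|W|\le\frac{w(W)}{2C_1}.
$$

Inequality (10) therefore gives $w(W)\le2C_1\{w(U)-w(W)\}$, that is, $w(W)\le\gamma^2w(U)$. Writing $U_t$ for the complement of $S_t$, it follows that

$$
w(U_{t+1})\le\gamma^2w(U_t)+\sum_jw_j1(w_j\le C_2\eta_t^2). \tag{A7}
$$

Put $a_t=w(U_t)/\eta_t^2$, and let $b_t$ be the sum in (A7) divided by $\eta_t^2$. Since $\eta_{t+1}^2\ge\gamma\eta_t^2$,

$$
a_{t+1}\le\gamma a_t+b_t/\gamma .
$$

The contributions of gene $j$ to $b_0,\ldots,b_{r_0}$ form a truncated geometric sequence whose largest term is at most $\min(C_2,w_j/\lambda^2)$. By (8), $\sum_{t\le r_0}b_t\le C_2s/(1-\gamma)$. Also $w_j\le8K^2$ and $\eta_0^2>\gamma$, so (8) gives $a_0\le8K^2s/\gamma$. Summing the recursion up to any stage reached,

$$
\sum_ta_t\le C_0s. \tag{A8}
$$

The total number of selected genes is thus at most $2C_1C_0s=C_3s$, and the procedure does not stop early.

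At the last stage $\eta_r=\lambda$, and $w(U_r)\le C_0s\lambda^2$ by (A8). With $S=S_r$, Lemma A2 and (9) give

$$
\|\hat\Delta-\Delta\|_{\mathrm F}
\le|S|^{1/2}\|\hat D_{SS}-D_{SS}\|_2+\|D_{SS}-\Delta_{SS}\|_{\mathrm F}+w(U_r)^{1/2}\le Cs^{1/2}\lambda .
$$

Finally, $r_0\le C\log(1/\lambda)$. Stage $t$ uses at most $(2+4C_3)sn_t$ units, and

$$
\sum_tn_t\le C\lambda^{-2}\sum_{i\ge0}(s+2\log p+i)\gamma^i\le C(s+\log p)/\lambda^2 .\qquad\square
$$

*Proof of Theorem 1.* Take $\lambda=\theta/(2C_2^{1/2})$. Inequality (8) holds, and each nonzero $w_j$ is at least $\theta^2>C_2\lambda^2$. Hence $b_t=0$ for $t\ge r_0$. The preceding argument, including (A8), therefore remains valid with the extra rounds. By (A7),

$$
w(U_r)\le\gamma^{2r_1}C_0s\lambda^2<\theta^2
$$

when $r_1=\lceil C\log(2s)\rceil$ with $C$ large. Thus $w(U_r)=0$, and (9) gives $D_{SS}=\Delta_{SS}$ for $S=S_r$. Lemma A2 then gives $|\hat\Delta-\Delta|_\infty\le\lambda<\theta/2$, which proves sign recovery. Since $r_1\le Cs$, the first $r_0+1$ stages together, and each later stage, use at most $Cs(s+\log p)/\theta^2$ units. □

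**LEMMA A3.** *In the family (11), a unit in which the genes in $S$ are set to given values is a function of those values, $Z$, $P$ and $Q_{\cdot S}$ only. If $\|P\|_2,\|Q\|_2\le1/4$, then Conditions 1 and 2 hold with $K=3$.*

*Proof.* The structural equations outside $S$ say that $\zeta=(I-B_Y)Y-\varepsilon$ vanishes outside $S$. Multiplying by $I-Q$ gives

$$
(I-P)Y=Z+(I-Q)_{\cdot S}\,\zeta_S. \tag{A9}
$$

The assigned values of $Y_S$ determine $\zeta_S$, because $\{(I-P)^{-1}(I-Q)\}_{SS}$ is unit triangular. Only $Q_{\cdot S}$ enters this calculation. The same holds for $X$, with $P$ replaced by zero.

Condition 1 is immediate. Under the norm bounds, $\|B_X\|_2\le1/3$ and $\|\Delta\|_2\le1/3$, so $\|B_Y\|_2\le2/3$. The eigenvalues of $\Psi$ lie in $[16/25,16/9]$, and Condition 2 follows. □

*Proof of Theorem 4(a).* Adaptivity is handled by the chain rule for Kullback–Leibler divergence, as in Arias-Castro et al. (2013). Let $k=\lfloor s/3\rfloor$, and in (11) take

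$$
P=\frac14\sum_{i=1}^ke_{k+i}e_i^{\mathrm T},\qquad Q=\sum_{i=1}^kv_ie_{k+i}^{\mathrm T},
$$

where each $v_i$ has norm $a$ and vanishes on the first $2k$ genes. Column $i$ of $\Delta$ is then $(e_{k+i}+v_i)/4$ for $i\le k$, and the other columns are zero.

Draw the $v_i$ independently from one of two priors. In the first, assign to each $i$ its own block of $m=\lfloor p/k\rfloor-2\ge p/(4k)$ genes, and let $v_i=\pm ae_j$, with the sign uniform and $j$ uniform in that block. In the second, all the $v_i$ have independent uniform entries $\pm ak^{-1/2}$ on the genes $2k+1,\ldots,3k$. In both cases the changes involve at most $3k\le s$ genes.

An open ball of radius $a/2$ has probability at most $1/(2m)$ under the first prior for $v_i$. Under the second, two points in such a ball differ in fewer than $k/4$ signs, so its probability is at most $\min(1/2,e^{-k/8})$. Use the prior with the smaller bound, and call that bound $\beta$. Then $\beta\le1/2$ and $\log(1/\beta)\ge c(s+\log p)$. Set

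$$
a^2=\min\{a_0^2,\ k\log(1/\beta)/(24N)\}.
$$

The absolute constant $a_0\le1/4$ is chosen so that $\mathrm{pr}(\|Q\|_2>1/4)\le1/60$. This is possible because $\|Q\|_2=a$ under the first prior, while a $k\times k$ matrix of independent signs has expected spectral norm of order $k^{1/2}$ (Vershynin, 2018, § 4.4).

Let $N_i$ count the units in which gene $k+i$ is perturbed. At least half of the indices have $E(N_i)\le2N/k$; fix one. By Lemma A3, only these $N_i$ units have laws that depend on $v_i$. By (A9), in such a unit the genes beyond $2k$ equal the corresponding coordinates of $Z-v_i\zeta$. Here $\zeta=x-Z_{k+i}$ or $\zeta=x-Z_{k+i}-Z_i/4$, according to the condition, and $|x|\le1$. Conditioning on $Z_1,\ldots,Z_{2k}$ shows that the divergence from the law with $v_i=0$ is at most $a^2E(\zeta^2)/2\le2a^2$.

Compare the joint law of parameters and data with a reference law having the same prior, but in which the data are generated with $v_i$ replaced by zero. By the chain rule, the divergence is at most

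$$
2a^2E(N_i)\le\tfrac16\log(1/\beta).
$$

Let $\hat v_i$ be $4\hat\Delta_{\cdot i}$ with its first $2k$ entries set to zero. The event $|\hat v_i-v_i|_2<a/2$ has reference probability at most $\beta$. If its true probability exceeded $3/4$, the divergence would be at least

$$
\frac34\log\frac{3}{4\beta}+\frac14\log\frac1{4(1-\beta)}>\frac16\log\frac1\beta ,
$$

a contradiction. The displayed inequality holds at $\beta=1/2$, and the difference of its sides is decreasing on $(0,1/2]$.

The expected fraction of indices with $|\hat v_i-v_i|_2\ge a/2$ is therefore at least $1/8$. With probability at least $1/15$ this fraction is at least $1/16$, and then $\|\hat\Delta-\Delta\|_{\mathrm F}^2\ge ka^2/1024$. Removing the event $\|Q\|_2>1/4$ leaves probability at least $1/20$, so some model in $\mathcal P_s$ has the stated error.

For the claim in § 6, use the first prior with $a=4\theta\le1/4$. Sign recovery determines every $v_i$, so it fails with probability at least $1/4$ whenever $N\le k\log(2m)/(24a^2)$. □

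*Proof of Theorem 4(b) and (c).* The construction uses hidden chains, in the spirit of lower bounds for parallel optimization (Nemirovski, 1994). Take $h=2$ for (b) and $h=r+2$ for (c), and let $k=\lfloor s/(h+1)\rfloor$. Choose uniformly at random $k$ disjoint sequences of distinct genes $g_0,\ldots,g_h$, each with an independent uniform sign $\sigma$. For each sequence set

$$
P_{g_1g_0}=\tfrac14,\qquad Q_{g_{i+1}g_i}=\tfrac14\quad(1\le i\le h-2),\qquad Q_{g_hg_{h-1}}=\tfrac{\sigma}{4},
$$

and let all other entries be zero. The model lies in $\mathcal P_s$, and $\Delta_{g_hg_0}=\sigma4^{-h}$. Call a chain *exposed* if its gene $g_{h-1}$ is ever perturbed.

The expected fraction of exposed chains is at most $1/2$. In (b) this holds because $k\ge s/5$.

For (c), fix one chain, and condition on the other chains and on $g_0,g_1$. Consider a modified run, with the same errors $Z$ and internal randomness, in which round $t$ uses $Q$ with the columns $g_i$, $i>t$, set to zero. By Lemma A3, for $2\le i\le r+1$ the genes perturbed in rounds $1,\ldots,i-1$ of this run depend on the chain only through $g_0,\ldots,g_{i-1}$. Given these, $g_i$ is uniform on at least $p-s\ge p/2$ genes. It is therefore perturbed before round $i$ with probability at most $1/(2r)$.

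With probability at least $1/2$, none of these $r$ events occurs. The modified and actual runs then coincide, by induction on the round, and $g_{h-1}=g_{r+1}$ is never perturbed. This proves the bound on exposure.

If a chain is not exposed, reversing its sign leaves the entire run unchanged. For at least one of the two signs, the error in the entry $(g_h,g_0)$ is then at least $4^{-h}$. The expected fraction of chains with such an error is thus at least $1/4$. With probability at least $1/7$ the fraction is at least $1/8$, in which case

$$
\|\hat\Delta-\Delta\|_{\mathrm F}^2\ge\frac{k\,16^{-h}}8\ge\frac{s\,16^{-h-1}}{h+1}\ge s\,32^{-h-1}.
$$

Substituting $h=2$ and $h=r+2$ gives (b) and (c). □
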